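# MODEL SELECTION FOR WEAKLY DEPENDENT TIME SERIES WHEN THE MEMORY REACHES THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. From $n$ values of a bounded stationary series with bounded $\theta_\infty$-coefficients, one wants to do as well, in absolute loss, as the best of $M\ge2$ Lipschitz predictors that use $p$ past values. The known oracle inequalities blow up as $p$ approaches $n$. We study the minimax regret for every $p$, in the worst case over such families, both for selecting a predictor and for forecasting the next value. In an infinite-dimensional Hilbert space its order is $\min\{1,\sqrt{\ln M/n}+(p-n)_+/p\}$. For real-valued series and fixed $M$, its order is $n^{-1/2}$ when $p\le n+\sqrt n$ and $\ln\ln n/\ln n$ when $p\ge(1+\varepsilon)n$. Between these two ranges our bounds match up to a logarithmic factor. The upper bounds are attained by a Gibbs estimator computed on a circular version of the sample, and the lower bounds come from random codes.

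*Mathematics Subject Classification.* Primary 62M20; Secondary 62C20, 68Q32.

*Key words and phrases.* Time series prediction, model selection, oracle inequalities, minimax lower bounds, weak dependence, infinite memory.

## 1. INTRODUCTION

A predictor that looks $p$ steps into the past can be tried only $n-p$ times on a record of length $n$. Selection procedures based on past forecast errors therefore deteriorate as $p$ approaches $n$, and they are undefined for $p\ge n$. We ask whether this limitation belongs to the procedures or to the problem.

Following the work of Modha and Masry [11] on mixing series, Alquier and Wintenberger [2, 3] proved oracle inequalities for the absolute loss under the weak dependence condition of Rio [14]. Their predictors have Lipschitz coefficients with a bounded sum, which allows the memory $p$ to be as large as $n/2$. The remainder in [2] carries a factor $(1-p/n)^{-1}$. For a family of $M$ predictors, Alquier, Li and Wintenberger [1] obtain a remainder of order

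$$
\frac1{1-p/n}\sqrt{\frac{\ln M}{n}},\tag{1.1}
$$

which is uninformative once $n-p\le\sqrt n$. A recent bound for moving averages [19] scales with $(n-p)^{-1/2}$. McDonald, Shalizi and Schervish [10] treat linear predictors with growing memory, at the price of a truncation error. We know of no result that says how long the memory of general Lipschitz predictors may be.

In this paper we answer this question in the bounded weakly dependent framework of [2]. Let $\mathcal R(n,p,M)$ be the smallest remainder that can be guaranteed for every family of $M\ge2$ Lipschitz predictors with memory $p$. As in [2], the observations lie in a Hilbert space. When this space is infinite-dimensional, we prove that for all $n$, $p$ and $M$,

$$
\mathcal R(n,p,M)\asymp\min\Big\{1,\ \sqrt{\frac{\ln M}{n}}+\frac{(p-n)_+}{p}\Big\}.\tag{1.2}
$$

So the factor $(1-p/n)^{-1}$ can be removed, and the range $p\le n/2$ can be extended to $p\le n+\sqrt n$. This includes predictors that cannot be run even once on the data. Beyond this range, the regret already grows for two predictors.

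For real-valued series and fixed $M$ the transition occurs at the same place, but consistency survives it:

$$
\mathcal R(n,p,M)\asymp\frac1{\sqrt n}\quad\text{if }p\le n+\sqrt n,\qquad\qquad
\mathcal R(n,p,M)\asymp\frac{\ln\ln n}{\ln n}\quad\text{if }p\ge(1+\varepsilon)n.\tag{1.3}
$$

These results hold for the risk of a selected predictor, which is the criterion of [2]. They also hold for the error made in forecasting the next value of the observed series. In the terminology of Ing and Wei [7], they cover both independent-realization and same-realization prediction.

For the upper bounds we lengthen the sample artificially, close it into a circle, and average the losses around the circle. The junction then visits every lag equally often, so no decay of the Lipschitz coefficients is needed. For the lower bounds we build series governed by a hidden key. A stretch of $n+1$ values reveals almost nothing useful about the key, whereas a stretch of $p$ values determines it, even after small perturbations. This robustness is what allows a Lipschitz predictor to exploit the key.

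Section 2 gives the framework and the estimators. Section 3 states the main results and discusses their relation to earlier ideas. Section 4 applies them to finite families, parametric models and predictors with infinite memory. The proofs are in Section 5.

## 2. PRELIMINARIES

Let $\mathcal X$ be the closed unit ball of a separable real Hilbert space $H$, and let $X=(X_t)_{t\in\mathbb Z}$ be a stationary series in $\mathcal X$. We observe $X_1,\dots,X_n$. The products $\mathcal X^k$ carry the distance $\|x-y\|_1=\sum_i\|x_i-y_i\|$, and $W_1$ is the associated Wasserstein distance. We write $\rho[h]=\int h\,d\rho$, and $\mathcal K$ denotes the Kullback divergence.

**2.1. The predictive models.** A family with memory $p$ is a collection of maps $f_\theta:\mathcal X^p\to\mathcal X$, $\theta\in\Theta$, jointly measurable in $(\theta,x)$, such that

$$
\|f_\theta(x)-f_\theta(y)\|\le\sum_{j=1}^pa_j(\theta)\|x_j-y_j\|,\qquad\sum_{j=1}^pa_j(\theta)\le L.\tag{2.1}
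$$

This is the Lipschitz condition of [2]. Requiring values in $\mathcal X$ is harmless, because projecting on $\mathcal X$ preserves (2.1) and does not increase the loss. A predictor with shorter memory is also a predictor with memory $p$.

**2.2. The risk.** The risk of $\theta$ is

$$
R(\theta)=\mathbb E\|X_0-f_\theta(X_{-1},\dots,X_{-p})\|.
$$

A *selector* is a possibly randomized function $\hat\theta$ of the observations with values in $\Theta$. It is judged by $\mathbb ER(\hat\theta)$. A *forecast* is any possibly randomized function $\hat X_{n+1}$ of the observations with values in $\mathcal X$. It is judged by $\mathbb E\|X_{n+1}-\hat X_{n+1}\|$.

**2.3. The estimators.** Let $n\ge25$ and put

$$
g=\lceil\sqrt n\,\rceil,\qquad n'=n-2g\ge n/2,\qquad T=\max(n,p)+g+1.
$$

Fix a probability measure $\pi$ on $\Theta$ and a number $\lambda>0$. Draw $I$, $J$ and $S$ uniformly from $\{g,\dots,2g-1\}$, $\{0,\dots,g-1\}$ and $\{1,\dots,T\}$ respectively, independently of each other and of $X$.

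*Padding.* The training block is $(Y_1,\dots,Y_{n'})=(X_{n-I-n'+1},\dots,X_{n-I})$. We complete it to a vector $Y\in\mathcal X^T$ as follows.

- If $H\ne\mathbb R$, we append zeros. In this case we put $\psi_n=1$.
- If $H=\mathbb R$, let $\beta$ be the largest integer with $4\beta^{\beta+3}\le n$. We extract $\lfloor n'/\beta\rfloor$ consecutive disjoint pieces of length $\beta$ from the training block. We then append pieces drawn from these uniformly with replacement, truncating the last one. In this case we put $\psi_n=\ln\ln n/\ln n$.

*Selection.* Extend $Y$ periodically with period $T$, and define the circular empirical risk

$$
r^\circ(\theta)=\frac1T\sum_{t=1}^T\|Y_t-f_\theta(Y_{t-1},\dots,Y_{t-p})\|.
$$

Draw $\hat\theta$ from the Gibbs measure $\hat\rho(d\theta)\propto e^{-\lambda r^\circ(\theta)}\pi(d\theta)$.

*Forecast.* Put $\hat X_{n+1}=f_{\hat\theta}(z_1,\dots,z_p)$, where $z_j=X_{n+1-j}$ for $j\le J$ and $z_j=Y_{S-j}$ for $j>J$.

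None of these steps uses $L$ or the dependence properties of the series.

**2.4. Assumptions on the observations.** Let $\mathfrak S_0=\sigma(X_t,\,t\le0)$. We denote by $\mathcal P_\kappa$ the set of stationary laws on $\mathcal X^{\mathbb Z}$ such that, for every $k$ and every 1-Lipschitz $F:\mathcal X^k\to\mathbb R$,

$$
\big|\mathbb E[F(X_1,\dots,X_k)\mid\mathfrak S_0]-\mathbb EF(X_1,\dots,X_k)\big|\le\kappa\quad\text{a.s.}
$$

In the notation of [2, 3], this is assumption (WDP) with $\sup_k\theta_{\infty,k}(1)\le\kappa$. It holds in particular when $(X_t)_{t\ge1}$ has a copy $(X^*_t)_{t\ge1}$, independent of $\mathfrak S_0$, with $\sum_{t\ge1}\mathbb E[\|X_t-X_t^*\|\mid\mathfrak S_0]\le\kappa$.

**2.5. The minimax regrets.** We define

$$
\mathcal R^{\rm sel}(n,p,M)=\sup_{(f_\theta)}\ \inf_{\hat\theta}\ \sup_{\mathcal P_\kappa}\Big\{\mathbb ER(\hat\theta)-\min_\Theta R\Big\},
$$

$$
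\mathcal R^{\rm for}(n,p,M)=\sup_{(f_\theta)}\ \inf_{\hat X_{n+1}}\ \sup_{\mathcal P_\kappa}\Big\{\mathbb E\|X_{n+1}-\hat X_{n+1}\|-\min_\Theta R\Big\}.
$$

The first supremum is over families of at most $M$ predictors with memory $p$ that satisfy (2.1). The infima are over all selectors and all forecasts, which may depend on the family. A statement about $\mathcal R$ is a statement about both quantities.

## 3. MAIN RESULTS

We begin with an oracle inequality valid for every memory. We then show that its remainder is needed, and we close the section with some comments.

**3.1. Oracle inequality in expectation.**

**Theorem 3.1.** *Let $n\ge25$, $p\ge1$ and $\lambda>0$. Assume (2.1) and that the law of $X$ belongs to $\mathcal P_\kappa$. For the estimators of Subsection 2.3, both $\mathbb ER(\hat\theta)$ and $\mathbb E\|X_{n+1}-\hat X_{n+1}\|$ are at most*

$$
\inf_\rho\Big\{\rho[R]+\frac{\mathcal K(\rho,\pi)}\lambda\Big\}+C\Big(\frac\lambda n+\frac1{\sqrt n}+\psi_n\frac{(p-n)_+}p\Big).
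$$

*The infimum is over probability measures on $\Theta$, and $C$ depends only on $L$ and $\kappa$.*

The proof is in Subsection 5.2.

**3.2. Lower bounds.** The next theorem concerns the last term of this inequality.

**Theorem 3.2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $L\ge1$, $\kappa\ge1$, $n\ge n_0$ and $p\ge n+\sqrt n$.*

*(i) If $H$ is infinite-dimensional, then*

$$
\mathcal R(n,p,2)\ge c\,\frac{p-n}p.
$$

*(ii) If $H=\mathbb R$, then*

$$
\mathcal R(n,p,2)\ge c\,\frac{\ln\ln n}{\ln n}\cdot\frac{p-n}p\cdot\frac1{\ln\big(ep/(p-n)\big)}.
$$

*The same bounds hold for $\mathcal R^{\rm for}(n,p,1)$.*

The proof is in Subsection 5.3. We also need the usual estimation lower bound. It is a routine application of Assouad's method [17], which we carry out in Subsection 5.4 because it has to cover arbitrary forecasts.

**Proposition 3.3.** *Let $L\ge1$, $\kappa\ge1$, $n,p\ge1$ and $M\ge2$. For an absolute constant $c>0$, we have $\mathcal R(n,p,M)\ge c\min\{1,\sqrt{\ln M/n}\}$ if $H$ is infinite-dimensional, and $\mathcal R(n,p,M)\ge c/\sqrt n$ if $H=\mathbb R$.*

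**3.3. Comments on the main results.**

*3.3.1. Comparison with other results.* Theorem 3.1 cannot be obtained from the ordinary empirical risk. Indeed, the family used for Proposition 3.3 has memory one. If it is regarded as a family with memory $p<n$, its empirical risk depends only on $X_p,\dots,X_n$. Any selector based on this risk alone therefore has worst-case regret at least $c(n-p+1)^{-1/2}$.

Sharan, Kakade, Liang and Valiant [16] use a random construction to bound from below the window length needed to predict hidden Markov models. Their benchmark has no Lipschitz constraint. Luo and Barber [9] show that black-box tests of the risk of a learning algorithm have little power unless the sample is much larger than the training size. Theorem 3.2 differs in that the predictors are completely known and stable in the sense of (2.1), and in that the obstruction appears only for $p>n$.

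*3.3.2. Origin of the tools.* The combination of Rio's inequality with the PAC-Bayesian method [5] is that of [2]. Wrapping a sample around a circle goes back at least to the circular bootstrap of Politis and Romano [13]. Jiang, Barber, Pananjady and Xie [8] embed a series in a longer cyclic sequence in order to study prediction intervals. Concatenating observed blocks of about logarithmic length is an idea of Ornstein and Weiss [12], and our padding may be viewed as a Wasserstein form of sample amplification [4]. The lower bounds borrow the threshold principle of secret sharing [15] and the random codes of wiretap theory [18]. The new points are the bias estimate of Lemma 5.4 and the realization of such codes by Lipschitz predictors and series in $\mathcal P_1$.

*3.3.3. Scope of the lower bounds.* The series used in Theorem 3.2 have very little dependence. In (i) they are 1-dependent. They also have the form $X_t=F(X_{t-1})+U_t$, with $F$ a $\frac12$-contraction and $(U_t)$ bounded and iid, so they satisfy both assumptions (WDP) and (CIM) of [2]. In (ii) their range of dependence is $O(\ln n/\ln\ln n)$.

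The hard families depend on $n$, and we claim no lower bound for a specific class such as linear predictors. For real-valued series, the memory terms in Theorems 3.1 and 3.2 differ by the factor $\ln(ep/(p-n))$. We have not determined the exact order throughout the range $\sqrt n\ll p-n\ll n$.

## 4. APPLICATIONS

In this section $L\ge1$ and $\kappa\ge1$, and the constants implied by $\asymp$ may depend on them. The proofs are in Subsection 5.6.

**4.1. Finite families.** We obtain the rates announced in the introduction.

**Corollary 4.1.** *If $H$ is infinite-dimensional, then (1.2) holds for all $n,p\ge1$ and $M\ge2$. If $H=\mathbb R$ and if $M\ge2$ and $\varepsilon>0$ are fixed, then (1.3) holds for large $n$, uniformly in $p$, with constants that may depend on $M$ and $\varepsilon$.*

In particular, take $H$ infinite-dimensional and $M$ fixed. The rate $n^{-1/2}$ can be guaranteed if and only if $p\le n+O(\sqrt n)$. Consistency can be guaranteed if and only if $p\le n+o(n)$.

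**4.2. Parametric models.** In [2] the size of a model is measured by a number $d\ge1$ such that

$$
-\ln\pi\big[e^{-u(R-\inf R)}\big]\le d\ln u\qquad\text{for all }u>e.\tag{4.1}
$$

**Corollary 4.2.** *Under the assumptions of Theorem 3.1, suppose that (4.1) holds with a known $d\le n$, and take $\lambda=\sqrt{dn\ln n}$. If $p\le n+\sqrt n$, then $\mathbb ER(\hat\theta)$ and $\mathbb E\|X_{n+1}-\hat X_{n+1}\|$ are at most $\inf_\Theta R+C\sqrt{d\ln n/n}$, where $C$ depends only on $L$ and $\kappa$.*

**4.3. Predictors with infinite memory.** The definitions of the risk and of the regrets make sense for $p=\infty$. The predictors then have the form of the maps that drive the chains with infinite memory in [2], and no rate of decay is imposed on their coefficients.

**Corollary 4.3.** *Fix $M\ge2$. For large $n$, we have $\mathcal R(n,\infty,M)\asymp1$ if $H$ is infinite-dimensional, and $\mathcal R(n,\infty,M)\asymp\ln\ln n/\ln n$ if $H=\mathbb R$.*

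## 5. PROOFS

We first state the lemmas. Lemmas 5.1 to 5.3 are known. Lemmas 5.4 to 5.6 are proved in Subsection 5.5.

### 5.1. Useful lemmas

In Lemmas 5.1, 5.2, 5.4 and 5.5, the law of $X$ belongs to $\mathcal P_\kappa$. The first lemma follows from the conditional Kantorovich–Rubinstein theorem [6].

**Lemma 5.1.** *On an enlarged probability space there is a copy $(X_1^*,\dots,X_T^*)$ of $(X_1,\dots,X_T)$, independent of $\mathfrak S_0$, such that the variables $c_k=\mathbb E[\|X_k-X_k^*\|\mid\mathfrak S_0]$ satisfy $\sum_{k=1}^Tc_k\le\kappa$ a.s.*

Put $\bar c_k=\mathbb Ec_k$. To *cut after date $s$* means to replace the variables $X_{s+k}$, $1\le k\le T$, by a copy independent of $(X_t)_{t\le s}$. Consider a function of finitely many $X_t$ with $t\le s+T$, having Lipschitz coefficient $v_t$ in $X_t$. By Lemma 5.1 and stationarity, the cut changes its expectation by at most

$$
\sum_{k\ge1}v_{s+k}\,\bar c_k.\tag{5.1}
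$$

In particular, cutting $(X_1,\dots,X_T)$ successively at $r$ places moves its law by at most $r\kappa$ in $W_1$.

**Lemma 5.2** (Rio [14]). *If $F:\mathcal X^T\to\mathbb R$ is $a$-Lipschitz and $Z=F(X_1,\dots,X_T)$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\exp\big(\lambda^2a^2T(1+\kappa)^2/2\big)$.*

The constant comes from Hoeffding's lemma: given the past, each martingale increment of $Z$ lies in an interval of length $a(2+2\kappa)$.

**Lemma 5.3** (see [5]). *For bounded measurable $h$, we have $\ln\pi[e^h]=\sup_\rho\{\rho[h]-\mathcal K(\rho,\pi)\}$, and the supremum is attained at $\rho\propto e^h\pi$.*

Put $L'=1+L$. Let $\mathcal H$ be the set of functions $h(x_0,\dots,x_p)$ on $\mathcal X^{p+1}$ having Lipschitz coefficients $w_0,\dots,w_p$ with $\sum_jw_j\le L'$. For $h\in\mathcal H$, and for $y\in\mathcal X^T$ extended periodically, put

$$
\mu(h)=\mathbb Eh(X_0,X_{-1},\dots,X_{-p}),\qquad h^\circ(y)=\frac1T\sum_{t=1}^Th(y_t,y_{t-1},\dots,y_{t-p}).
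$$

Each coordinate of $y$ occurs once at each lag, so $h^\circ$ is $(L'/T)$-Lipschitz.

**Lemma 5.4.** *For every $h\in\mathcal H$, we have $|\mathbb Eh^\circ(X_1,\dots,X_T)-\mu(h)|\le2L'\kappa/g$.*

**Lemma 5.5.** *The $W_1$-distance between the laws of $Y$ and $(X_1,\dots,X_T)$ is at most $C\psi_n(T-n')$, where $C$ depends only on $\kappa$.*

The last lemma is the common part of the two lower bounds in Theorem 3.2. Let $p=n+m$ with $m\ge1$. We are given:

- finite sets $\mathcal U$ and $\mathcal V$, with $\nu=|\mathcal V|$, and an injection $\iota:\mathcal U\times\mathcal V\to\mathcal X$ whose values are called *letters*;
- a stationary $\mathcal U$-valued sequence $(U_t)$;
- an integer $r$ and *addresses* $A_t=\alpha(U_{t-r},\dots,U_t)$, where $\alpha$ is a fixed map into a finite set $\mathcal A$.

A *key* is a map $G:\mathcal A\to\mathcal V$. Let $P_G$ be the law of the series $X_t=\iota(U_t,G(A_t))$. Let $P_*$ be the law of the series $\iota(U_t,V_t)$, where the $V_t$ are iid, uniform on $\mathcal V$ and independent of $(U_t)$.

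A *word* is a sequence $x=(x_1,\dots,x_p)$ of letters, in chronological order. It determines addresses at the dates $r<t\le p$. We say that $x$ *fits* $G$ if these addresses are distinct and if, at each of these dates, the $\mathcal V$-component of $x_t$ is the image of the address under $G$.

Finally, we are given a unit vector $e_0$, a $\{-1,1\}$-valued function $s_G$ on words for each key $G$, an integer $1\le\ell\le p$, and numbers $\Delta,\Delta',\gamma>0$. Consider the following conditions.

**(H1)** The addresses $A_1,\dots,A_p$ are distinct with probability at least $1-1/n$.

**(H2)** At most $\nu^{m/2}$ words lie within distance $\Delta$ of any given word, and $2n^2\nu^{r+1-m/2}\le1/n$.

**(H3)** Draw $G$ uniformly, and then $x=(X_1,\dots,X_p)$ from $P_G$. With probability at least $0.999$, every word $x'$ that fits $G$ and has $\sum_{t>p-\ell}\|x_t-x_t'\|\le\Delta'$ satisfies $s_G(x')=s_G(x)$.

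**(H4)** Under $P_*$, the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$ is symmetric. Under each $P_G$,

$$
\mathbb E\big\|X_{p+1}-\gamma s_G(X_1,\dots,X_p)e_0\big\|\le\mathbb E\|X_{p+1}\|-\gamma/5.
$$

**Lemma 5.6.** *Assume (H1)–(H4), $n\ge1000$, and*

$$
\frac{300}n\le\gamma\le\min\Big\{1,\frac\Delta{4p},\frac{\Delta'}{4\ell}\Big\}.\tag{5.2}
$$

*Then there are predictors $f_0,f_1$ with memory $p$, satisfying (2.1) with $L=1$, such that:*

*(a) every selector has $\mathbb ER(\hat\theta)-\min\{R(0),R(1)\}\ge\gamma/20$ under some $P_G$;*

*(b) every forecast has $\mathbb E\|X_{n+1}-\hat X_{n+1}\|-R(0)\ge\gamma/20$ under some $P_G$.*

### 5.2. Proof of Theorem 3.1

Let $h_\theta(x_0,\dots,x_p)=\|x_0-f_\theta(x_1,\dots,x_p)\|$. This function belongs to $\mathcal H$, with coefficients $w_0(\theta)=1$ and $w_j(\theta)=a_j(\theta)$. We have $\mu(h_\theta)=R(\theta)$ and $h_\theta^\circ(Y)=r^\circ(\theta)$. Set $w_j(\theta)=0$ for $j>p$. Let $Q$ denote either of the two quantities to be bounded.

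*Step 1.* We construct functions $k_\theta\in\mathcal H$ such that

$$
|\mu(k_\theta)-R(\theta)|\le\frac{L'\kappa}g,\qquad Q\le\mathbb Ek^\circ_{\hat\theta}(Y)+\frac{L'\kappa}g.\tag{5.3}
$$

For $Q=\mathbb ER(\hat\theta)$, take the constant function $k_\theta=R(\theta)$. For the forecast, take

$$
k_\theta(x)=\frac1g\sum_{i=0}^{g-1}\mathbb Eh_\theta(X_0,\dots,X_{-i},x_{i+1},\dots,x_p),
$$

where the term of index $i$ means $R(\theta)$ if $i\ge p$.

The $i$-th term of $\mu(k_\theta)$ is obtained from $R(\theta)$ by a cut after date $-i-1$. By (5.1), the two differ by at most $\sum_{j\le i}w_j(\theta)\bar c_{i+1-j}$. For fixed $j$, the indices $i+1-j$ are distinct as $i$ varies. Averaging over $i$ therefore gives the first inequality of (5.3).

For the second, stationarity lets us place the training block at the dates $1-n',\dots,0$ and the target at the date $I+1$. The pair $(Y,\hat\theta)$ is then a function of $(X_t)_{t\le0}$ and of auxiliary randomness, and it does not involve $(I,J,S)$. Replace $X_{I+1-j}$ by $X^*_{I+1-j}$ for $0\le j\le J$. All these dates are positive. Conditionally on $\mathfrak S_0$, $Y$, $\hat\theta$, $J$ and $S$, the expected loss changes by at most

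$$
\frac1g\sum_{i=g}^{2g-1}\sum_{j\le J}w_j(\hat\theta)\,c_{i+1-j}\le\frac{L'\kappa}g.
$$

After the replacement, the expected loss given $(Y,\hat\theta)$ is exactly $k^\circ_{\hat\theta}(Y)$. This proves (5.3).

*Step 2.* By Lemma 5.5, we can couple $Y$ with a copy $Y'$ of $(X_1,\dots,X_T)$ so that

$$
\omega:=\mathbb E\|Y-Y'\|_1\le C\psi_n(T-n').
$$

The function $D_\theta=k_\theta^\circ-h_\theta^\circ$ is $(2L'/T)$-Lipschitz. Lemma 5.4 and (5.3) give $\mathbb ED_\theta(Y')\le5L'\kappa/g$. We apply Lemma 5.3, then Jensen's inequality, and then Lemma 5.2:

$$
\mathbb E\Big\{\hat\rho[D_\theta(Y')]-\frac{\mathcal K(\hat\rho,\pi)}\lambda\Big\}\le\frac1\lambda\ln\pi\big[\mathbb Ee^{\lambda D_\theta(Y')}\big]\le\frac{5L'\kappa}g+\frac{2\lambda L'^2(1+\kappa)^2}T.\tag{5.4}
$$

Replacing $Y'$ by $Y$ in $D_\theta$ adds at most $2L'\omega/T$ to the left side.

By Lemma 5.3, $\hat\rho$ minimizes $\rho[r^\circ]+\mathcal K(\rho,\pi)/\lambda$. Together with Lemma 5.4, this gives, for every fixed $\rho$,

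$$
\mathbb E\Big\{\hat\rho[r^\circ]+\frac{\mathcal K(\hat\rho,\pi)}\lambda\Big\}\le\rho[R]+\frac{\mathcal K(\rho,\pi)}\lambda+\frac{2L'\kappa}g+\frac{L'\omega}T.\tag{5.5}
$$

Adding (5.4) and (5.5) and using (5.3), we obtain

$$
Q\le\rho[R]+\frac{\mathcal K(\rho,\pi)}\lambda+\frac{2\lambda L'^2(1+\kappa)^2}T+\frac{8L'\kappa}g+\frac{3L'\omega}T.
$$

Since $T\ge\max(n,p)$ and $T-n'=(p-n)_++3g+1$, the theorem follows. $\square$

### 5.3. Proof of Theorem 3.2

The regrets are nondecreasing in $p$. For $p>2n$, the claimed bounds are within a constant factor of their values at $p=2n$. We may therefore assume that $p=n+m$ with $\sqrt n\le m\le n$. Throughout, $n$ is larger than a suitable absolute constant. In each case we check the assumptions of Lemma 5.6 and that every $P_G$ belongs to $\mathcal P_1$.

**Proof of (i).** Let $e_0,e_1,\dots,e_{n^3},e_1',\dots,e_{n^3}'$ be orthonormal, and put

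$$
\mathcal U=\{\pm e_j/2:1\le j\le n^3\},\qquad\mathcal V=\{\pm(e_0+e_j')/8:1\le j\le n^3\},\qquad\iota(u,v)=u+v.
$$

Thus $|\mathcal U|=\nu=2n^3$. Let the $U_t$ be iid and uniform, and take $r=1$ and $A_t=U_{t-1}$. Under $P_G$,

$$
X_t=U_t+G(U_{t-1}).
$$

Replacing $U_0$ by an independent copy changes only the first term of $(X_t)_{t\ge1}$, and by less than 1. Hence $P_G\in\mathcal P_1$.

Let $s_G(x)$ be the sign of $\langle G(u_p),e_0\rangle$, where $u_p$ is the $\mathcal U$-component of $x_p$. Take

$$
\Delta=\frac m{36},\qquad\ell=1,\qquad\Delta'=\frac16,\qquad\gamma=\frac m{144p}.
$$

Then (5.2) holds for large $n$.

Condition (H1) holds because $\binom p2/(2n^3)\le1/n$.

Distinct letters are at distance at least $\sqrt2/8>1/6$. A word within distance $\Delta$ of $x$ therefore differs from $x$ in at most $m/6$ places. There are at most $(p\nu^2)^{m/6}\le\nu^{m/2}$ such words. The second part of (H2) follows from $m\ge\sqrt n$.

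In (H3), the constraint on $x'$ forces $x_p'=x_p$, so $s_G(x')=s_G(x)$.

The symmetry in (H4) is clear. With $s=s_G(X_1,\dots,X_p)$, we have

$$
\|X_{p+1}\|^2=\frac9{32},\qquad\|X_{p+1}-\gamma se_0\|^2=\frac9{32}-\frac\gamma4+\gamma^2.
$$

Since $\gamma\le1/288$, the two norms differ by at least $(\gamma/4-\gamma^2)/1.07\ge\gamma/5$. Lemma 5.6 now gives (i).

To justify the remark in Subsection 3.3.3, let $\Pi$ be the projection on the span of $\mathcal U$, and put

$$
F(x)=\sum_{u\in\mathcal U}\big(1-2\sqrt2\,\|\Pi x-u\|\big)_+G(u).
$$

The summands are $\frac12$-Lipschitz, and at most one of them is nonzero at any point. So $F$ is $\frac12$-Lipschitz, and $X_t=F(X_{t-1})+U_t$.

**Proof of (ii).** An address is now a string of $b$ past values. The key acts only on a digit of size about $1/b$, which keeps the total dependence bounded.

Let $b$ be the smallest multiple of 4 with $(b/2)^{b/4}\ge5n^3$, and put $\delta=1/(16b)$. Then $b\asymp\ln n/\ln\ln n$. Let $(B_t)$ be iid fair bits. Let $(Z_t)$ be iid, uniform on $\{\pm1,\dots,\pm b\}$ and independent of $(B_t)$. Put

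$$
U_t=\begin{cases}0&\text{if }(B_{t-1},B_t)=(0,1),\\ Z_t&\text{otherwise.}\end{cases}
$$

Thus $\mathbb P(U_t=0)=1/4$, and two consecutive terms are never both zero. Take $\mathcal U=\{-b,\dots,b\}$, $\mathcal V=\{-1,1\}$ and $\iota(u,v)=\delta(4u+v)$. With $\Omega_t=(U_{t-b},\dots,U_{t-1})$ and $r=2b$, define

$$
A_t=\begin{cases}(1,\Omega_t)&\text{if }U_t\ne0,\\(0,\Omega_{t-b})&\text{if }U_t=0.\end{cases}
$$

Replace $(B_t,Z_t)_{t\le0}$ by an independent copy. This leaves $U_t$ unchanged for $t\ge2$, and $X_t$ unchanged for $t\ge2b+2$. It moves $X_1$ by at most $10b\delta$, and each of $X_2,\dots,X_{2b+1}$ by at most $2\delta$. The total is at most $14b\delta<1$, so $P_G\in\mathcal P_1$.

Let $s_G(x)=G(0,\Omega_{p+1-b})$, where the string is read from $x$. Put $\Lambda=\ln(ep/m)\ge1$ and

$$
\Delta=\frac{\delta m}{30\Lambda},\qquad\ell=3b,\qquad\Delta'=\frac{\delta b}{64},\qquad\gamma=\frac{\delta m}{400\Lambda p}.
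$$

Since $1/(2\sqrt n)\le m/p\le1/2$, condition (5.2) holds for large $n$.

*Condition (H1).* Let $\mathcal E$ be the event that any two of the strings $\Omega_t$, $1-b\le t\le p$, differ in more than $b/4$ coordinates. On $\mathcal E$, the addresses $A_1,\dots,A_p$ are distinct.

Fix $s<t$, condition on $(B_t)$, and choose $b/2$ nonzero coordinates of $\Omega_t$. Given all earlier values, each of them equals the corresponding coordinate of $\Omega_s$ with probability at most $1/(2b)$. If the two strings differ in at most $b/4$ places, then at least $b/4$ of the chosen coordinates agree. This has probability at most $2^{b/2}(2b)^{-b/4}=(b/2)^{-b/4}$. There are at most $5n^2$ pairs $(s,t)$, so $\mathbb P(\mathcal E)\ge1-1/n$.

*Condition (H2).* For $0<D\le q$, the number of points of $\mathbb Z^q$ with $\ell^1$-norm at most $D$ is bounded by

$$
\binom{2q+\lfloor D\rfloor}{\lfloor D\rfloor}\le\Big(\frac{3eq}D\Big)^D.\tag{5.6}
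$$

The letters belong to $\delta\mathbb Z$, so we apply (5.6) with $q=p$ and $D=m/(30\Lambda)$. The logarithm of the bound is

$$
\frac m{30\Lambda}\big(\Lambda+\ln(90\Lambda)\big)\le\frac{2+\ln90}{30}\,m\le\frac{\ln2}2\,m.
$$

The second part of (H2) follows from $m\ge\sqrt n$ and $b=O(\ln n)$.

*Condition (H3).* Condition on $(U_t)$ and on $G(A_1),\dots,G(A_p)$, and suppose that $\mathcal E$ holds. This fixes $x$. The values of $G$ at all other addresses remain independent fair signs.

By (5.6), there are at most $(576e)^{b/64}$ possibilities for the last $3b$ letters of $x'$. In each of them, at most $b/64$ letters differ from those of $x$. Fix one possibility, and mark the quantities read from it with primes.

If $s_G(x')\ne s_G(x)$, then $U'_s\ne U_s$ for some $s\in[p+1-2b,\,p-b]$. Take the smallest such $s$ and put

$$
\mathcal I=\{t:\ s<t\le s+b,\ \ U_t\ne0,\ \ x_t'=x_t\}.
$$

Then $|\mathcal I|\ge b/2-b/64\ge3b/8$. For $t\in\mathcal I$, the address of $x'$ at date $t$ is $(1,\Omega_t')$, and it is determined by the last $3b$ letters. The string $\Omega'_t$ contains the date $s$. Hence it differs from $\Omega_t$ in at least one coordinate, and in at most $b/64$ coordinates.

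On $\mathcal E$, the strings $\Omega_t'$, $t\in\mathcal I$, are therefore distinct from one another and from every $\Omega_u$ with $1-b\le u\le p$. For $x'$ to fit $G$, the key must then take prescribed values at $|\mathcal I|$ distinct addresses outside $\{A_1,\dots,A_p\}$. This has conditional probability at most $2^{-3b/8}$. Altogether, the property in (H3) fails with probability at most

$$
\frac1n+(576e)^{b/64}\,2^{-3b/8}\le\frac1n+e^{-b/8},
$$

which is below $0.001$ for large $n$.

*Condition (H4).* Under $P_*$, changing the signs of $Z_{n+1}$ and $V_{n+1}$ preserves the joint law, fixes the past and changes the sign of $X_{n+1}$. This gives the symmetry.

Under $P_G$, write $s=s_G(X_1,\dots,X_p)$ and note that $\gamma\le\delta$. If $U_{p+1}=0$, then $X_{p+1}=\delta s$, so $|X_{p+1}|-|X_{p+1}-\gamma s|=\gamma$. If $U_{p+1}\ne0$, this difference equals $\gamma s\,\mathrm{sign}(Z_{p+1})$, which has mean zero given $(B_t)$ and the past. The expected difference is thus $\gamma/4$.

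Lemma 5.6 gives the lower bound $\gamma/20$, which proves (ii). $\square$

### 5.4. Proof of Proposition 3.3

In infinite dimension, let $d=\lfloor\log_2M\rfloor$, take orthonormal vectors $e_0,\dots,e_d$, and put $u_j=e_j/2$. In the real case, let $d=1$, $e_0=1$ and $u_1=1/2$. Put $\eta=\min\{1/2,\sqrt{d/(6n)}\}$.

Let $(N_t)$ be the following stationary Markov chain on $\{0,\dots,d\}$. From 0 it stays at 0 with probability $1/2$, and otherwise it jumps to a uniform nonzero state. From a nonzero state it returns to 0. Then $\mathbb P(N_t=j)=1/(3d)$ for $j\ge1$.

Fix $\theta\in\{-1,1\}^d$. Given the chain, draw independent signs $\sigma_t$. The sign $\sigma_t$ is fair if $N_{t-1}=0$, and it equals $\theta_j$ with probability $(1+\eta)/2$ if $N_{t-1}=j\ge1$. Put $X_t=\sigma_te_0/8$ if $N_t=0$, and $X_t=\sigma_tu_{N_t}$ otherwise.

The series $X$ is a Markov chain on a set of diameter at most 1. From any state it moves to each of $\pm e_0/8$ with probability at least $1/4$. Two copies can therefore be coupled so that they differ at time $k$ with probability at most $2^{-k}$. Hence the law of $X$ belongs to $\mathcal P_1$.

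Consider the 1-Lipschitz predictors

$$
f_\theta(x)=\sum_{j=1}^d\theta_j\Big(\frac18-\mathrm{dist}\big(x,\{u_j,-u_j\}\big)\Big)_+e_0 .
$$

If $N_n=0$, the next value is conditionally symmetric and the prediction $f_\theta(X_n)=0$ is optimal. If $N_n=j\ge1$, then $f_\theta(X_n)=a:=\theta_je_0/8$, and a prediction $y$ has conditional loss

$$
\frac{1+\eta}2\|y-a\|+\frac{1-\eta}2\|y+a\|\ge(1-\eta)\|a\|+\eta\|y-a\|,
$$

with equality at $y=a$. The regret of a forecast is therefore at least

$$
\frac\eta{3d}\sum_{j=1}^d\mathbb E\Big[\big\|\hat X_{n+1}-\theta_je_0/8\big\|\ \Big|\ N_n=j\Big].\tag{5.7}
$$

The regret of a selector satisfies the same bound, with $\hat\theta_je_0/8$ in place of $\hat X_{n+1}$ and without the conditioning.

Let $\theta$ and $\theta'$ differ only in coordinate $j$. The expected number of visits to $j$ at the dates $0,\dots,n-1$ is at most $n/d$, with or without conditioning on $N_n=j$. Each visit contributes $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$ to the Kullback divergence between the two laws of $(N_0,\dots,N_n,\sigma_1,\dots,\sigma_n)$. This divergence is thus at most $1/2$. By Pinsker's inequality, so is the total variation distance.

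It follows that the $j$-th expectations in (5.7) under $\theta$ and $\theta'$ have a sum of at least $1/8$. Averaging over $\theta$ gives a regret of at least $\eta/48$. $\square$

### 5.5. Proofs of Lemmas 5.4, 5.5 and 5.6

*Proof of Lemma 5.4.* For $t>p$, the $t$-th term of $h^\circ(X_1,\dots,X_T)$ has expectation $\mu(h)$. For $t\le p$, its expectation is

$$
\mu_t=\mathbb Eh(X_t,\dots,X_1,X_T,\dots,X_{T+t-p}).
$$

Let $\tilde\mu_t$ be the same expectation when the two stretches are made independent.

Since $T-p>g$, we can pass from $\mu_t$ to $\tilde\mu_t$ by cutting after any of the dates $t+i$ with $0\le i<g$. The lag $j\ge t$ sits at the date $T+t-j$. So (5.1) gives, for every such $i$,

$$
|\mu_t-\tilde\mu_t|\le\sum_{j\ge t}w_j\,\bar c_{T-j-i}.
$$

Averaging over $i$ yields $|\mu_t-\tilde\mu_t|\le L'\kappa/g$.

On the other hand, $\tilde\mu_t$ is obtained from $\mu(h)=\mathbb Eh(X_t,\dots,X_{t-p})$ by cutting after date 0. Hence

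$$
\sum_{t=1}^p|\tilde\mu_t-\mu(h)|\le\sum_{t=1}^p\sum_{j<t}w_j\,\bar c_{t-j}\le L'\kappa.
$$

The total bias is at most $L'\kappa(1/g+1/T)\le2L'\kappa/g$. $\square$

*Proof of Lemma 5.5.* The training block has the law of $(X_1,\dots,X_{n'})$. When we pad with zeros, comparison with the true continuation gives the bound $T-n'$.

Let $H=\mathbb R$ and $q=\lfloor n'/\beta\rfloor\ge n/(4\beta)$. Let $P_\beta$ be the law of $(X_1,\dots,X_\beta)$, and let $\hat P_\beta$ be the empirical law of the $q$ pieces.

Suppose first that the pieces are independent. Divide $[-1,1]$ into $\beta$ equal intervals, and round each coordinate to the midpoint of its interval. This moves a piece by at most 1 and leaves $\beta^\beta$ possible values. By the Cauchy–Schwarz inequality, the expected total variation distance between the two rounded laws is at most $\frac12\sqrt{\beta^\beta/q}$. Since $\mathcal X^\beta$ has diameter $2\beta$,

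$$
\mathbb EW_1(\hat P_\beta,P_\beta)\le2+\beta\sqrt{\beta^\beta/q}\le3.
$$

In general, $W_1(\hat P_\beta,P_\beta)$ is a $(1/q)$-Lipschitz function of the data, and $q-1$ cuts make the pieces independent. So its expectation is at most $3+\kappa$.

The number of appended pieces is $r=\lceil(T-n')/\beta\rceil\le2(T-n')/\beta$. Given the training block, couple each of them optimally, and independently of the others, with a piece of law $P_\beta$. The expected cost is at most $(3+\kappa)r$. The conditional law of the new pieces is $P_\beta^{\otimes r}$, so they are independent of the training block. The resulting vector has the law of $(X_1,\dots,X_T)$ cut at $r$ places.

The distance in the lemma is therefore at most $(3+2\kappa)r$. We conclude by noting that $1/\beta\le C\psi_n$. $\square$

*Proof of Lemma 5.6.* Let $N=n^2\nu^{n+1}$. Draw $2N$ independent uniform keys $G_i$, and divide the indices into two lists $\mathcal C_0$ and $\mathcal C_1$ of size $N$.

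*Step 1: short samples.* Let $\tau_k$ be the total variation distance between the laws of $(X_1,\dots,X_{n+1})$ under $\bar P_k=N^{-1}\sum_{i\in\mathcal C_k}P_{G_i}$ and under $P_*$.

Fix $(U_t)$ such that $A_1,\dots,A_{n+1}$ are distinct. Under $\bar P_k$, the conditional law of the $\mathcal V$-components is the empirical law of the vectors $(G_i(A_t))_{1\le t\le n+1}$, $i\in\mathcal C_k$. These are $N$ independent uniform points of $\mathcal V^{n+1}$. The expected distance of their empirical law to the uniform law is at most $\frac12\sqrt{\nu^{n+1}/N}=1/(2n)$. With (H1), this gives $\mathbb E\tau_k\le2/n$.

*Step 2: long samples.* Call a word $x$ *good for $i$* if it has the following three properties:

1. it fits $G_i$;
2. no word within distance $\Delta$ of $x$ fits a key $G_{i'}$ with $i'\ne i$;
3. it has the property in (H3) for the key $G_i$.

Let $\zeta_i$ be the $P_{G_i}$-probability that $(X_1,\dots,X_p)$ is not good for $i$. The keys $G_{i'}$, $i'\ne i$, are independent of this word, and a given word fits each of them with probability at most $\nu^{-(p-r)}$. By (H2), on average over the keys, property 2 fails with probability at most

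$$
2N\,\nu^{m/2}\,\nu^{-(p-r)}=2n^2\nu^{r+1-m/2}\le1/n.
$$

Together with (H1) and (H3), this gives $\mathbb E\zeta_i\le2/n+0.001\le0.003$. By Markov's inequality, each of the two bounds

$$
\tau_0+\tau_1\le\frac{12}n,\qquad\frac1{2N}\sum_i\zeta_i\le\frac1{100}\tag{5.8}
$$

holds with probability at least $2/3$. We fix keys for which both hold.

*Step 3: the predictors.* On $\mathcal X^p$, with coordinates in chronological order, consider the distance

$$
d_*(x,x')=\frac1{2p}\sum_{t=1}^p\|x_t-x_t'\|+\frac1{2\ell}\sum_{t>p-\ell}\|x_t-x'_t\|.
$$

Its coefficients add up to 1. For $k\in\{0,1\}$ and $s\in\{-1,1\}$, let $E_{k,s}$ be the set of words $x$ that are good for some $i\in\mathcal C_k$ with $s_{G_i}(x)=s$.

Words that are good for different indices are at $d_*$-distance more than $\Delta/(2p)$, by property 2. Words that are good for the same index but have different signs are at $d_*$-distance more than $\Delta'/(2\ell)$, by property 3. By (5.2), the four sets $E_{k,s}$ are therefore at mutual distance at least $2\gamma$. Define

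$$
f_k(x_p,\dots,x_1)=\Big[\big(\gamma-d_*(x,E_{k,1})\big)_+-\big(\gamma-d_*(x,E_{k,-1})\big)_+\Big]e_0,
$$

where the distance to the empty set is infinite.

The two positive parts are 1-Lipschitz for $d_*$, and they are never both nonzero. If the first is nonzero at $x$ and the second at $y$, the values of $f_k$ at these two points differ by

$$
2\gamma-d_*(x,E_{k,1})-d_*(y,E_{k,-1})\le d_*(x,y).
$$

So $f_k$ satisfies (2.1) with $L=1$. Moreover $\|f_k\|\le\gamma\le1$.

On a word $x$ that is good for some $i\in\mathcal C_k$, we have $f_k=\gamma s_{G_i}(x)e_0$ and $f_{1-k}=0$. By (H4), under $P_{G_i}$ with $i\in\mathcal C_k$,

$$
R(k)\le\mathbb E\|X_0\|-\frac\gamma5+2\gamma\zeta_i,\qquad R(1-k)\ge\mathbb E\|X_0\|-\gamma\zeta_i.\tag{5.9}
$$

*Step 4: the regrets.* By (5.9), the regret of a selector under $P_{G_i}$, $i\in\mathcal C_k$, is at least

$$
\frac\gamma5P_{G_i}(\hat\theta\ne k)-3\gamma\zeta_i.
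$$

By (5.8), the average of $P_{G_i}(\hat\theta\ne k)$ over all $2N$ indices is at least $(1-\tau_0-\tau_1)/2\ge2/5$. The average regret is thus at least $2\gamma/25-3\gamma/100=\gamma/20$. This proves (a).

For a forecast, the variable $\|X_{n+1}-\hat X_{n+1}\|-\|X_{n+1}\|$ takes values in $[-1,1]$. Its expectation under $P_*$ is nonnegative, by the symmetry in (H4) and the triangle inequality. Its expectation under $\bar P_0$ is therefore at least $-2\tau_0\ge-24/n$. The average of $\zeta_i$ over $\mathcal C_0$ is at most $1/50$. By (5.9) and (5.2), the average over $\mathcal C_0$ of $\mathbb E\|X_{n+1}-\hat X_{n+1}\|-R(0)$ is at least

$$
\frac\gamma5-\frac\gamma{25}-\frac{24}n\ge\frac\gamma{20}.
$$

This proves (b). $\square$

### 5.6. Proofs of results in Section 4

*Proof of Corollary 4.1.* Apply Theorem 3.1 with $\pi$ uniform, $\lambda=\sqrt{n\ln M}$, and $\rho$ the Dirac mass at a minimizer of $R$. For $n\ge25$ this gives

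$$
\mathcal R(n,p,M)\le C\Big(\sqrt{\frac{\ln M}n}+\psi_n\frac{(p-n)_+}p\Big).\tag{5.10}
$$

Since $\mathcal R\le2$ always holds, all the upper bounds follow. The lower bounds follow from Proposition 3.3 and Theorem 3.2. When $n<n_0$ or $p<n+\sqrt n$, we have $(p-n)_+/p\le C/\sqrt n$, so Proposition 3.3 alone suffices. $\square$

*Proof of Corollary 4.2.* We have $\lambda>e$ and $\ln\lambda\le2\ln n$. By Lemma 5.3 and (4.1), the infimum in Theorem 3.1 equals

$$
-\frac1\lambda\ln\pi[e^{-\lambda R}]\le\inf_\Theta R+\frac{2d\ln n}\lambda.
$$

The choice of $\lambda$ gives the result. $\square$

*Proof of Corollary 4.3.* The lower bounds are those for $p=2n$. For the upper bounds, fix a finite family and choose $p$ so large that $\sum_{j>p}a_j(\theta)\le1/n$ for all $\theta$. Setting the arguments beyond lag $p$ to zero changes each predictor by at most $1/n$, uniformly. It remains to apply (5.10) to the truncated family and to use $(p-n)_+/p\le1$. $\square$
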